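# Agnostic Learning of Nonconvex Classes with One Logarithm Fewer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic learning of a fixed target under squared loss, when the hypothesis must come from a class $F$ that need not be convex. If the empirical entropy of $F$ at scale $r$ is at most $d\log^p(e/r)$, the known error bound is of order $d\log^p n/((1-\alpha)n)$. Here $\alpha$ is Mendelson and Williamson's measure of how near the target is to having two best approximations. We give a proper rule which, for every distribution with $\alpha<1$ and for most sample sizes, replaces $\log^p n$ by $\log^{p-1}n$ if $p>1$ and by $\log\log n$ if $p=1$. For classes of finite pseudo-dimension no logarithm of $n$ remains. We also show that the new rates are optimal, that exceptional sample sizes are unavoidable, and that empirical minimization does not attain these rates.

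## 1 Introduction

An agnostic learner receives $n$ examples from an unknown distribution and must predict almost as well as the best member of a class $F$. It is *proper* if its output belongs to $F$. For squared loss, fast rates were obtained for convex classes in [12]. Mendelson and Williamson [18] replaced convexity by a parameter $\alpha\in[0,1]$ which describes the position of the target relative to $F$. If the empirical entropy is at most $d\log^p(e/r)$ and $\alpha<1$, empirical minimization reaches accuracy $\varepsilon$ with confidence $1-\delta$ from a sample of order
$$\frac{d\log^p(1/\varepsilon)+\log(1/\delta)}{(1-\alpha)\varepsilon}.$$
(In [18, corollary 1] the factor $1/(1-\alpha)$ is placed on the confidence term only. Theorem 4 below shows that a proper rule needs it on the entropy term too.)

This result has since been extended to other losses [16] and to heavy tails [17], and it now follows from general localization theory [4, 11, 14]. Improper rules remove the dependence on $\alpha$ [3, 13, 20]. The logarithmic factor can be reduced when more is known about the local structure of the class [24]. Under the entropy assumption alone it has remained, and minimax lower bounds show that it is necessary [14, 20].

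Those lower bounds, however, choose a new distribution for each $n$, whereas the result of [18] concerns one fixed target. We show that a fixed target can be that hard only rarely. We construct a proper rule which knows neither the distribution nor $\alpha$. For every distribution with $\alpha<1$, and for most small $\varepsilon$ on the logarithmic scale, its sample complexity is at most of order
$$\frac{d\log^{p-1}(1/\varepsilon)+\log(1/\delta)}{(1-\alpha)\varepsilon}\quad(p>1),\qquad \frac{d\log\log(1/\varepsilon)+\log(1/\delta)}{(1-\alpha)\varepsilon}\quad(p=1).$$

The rule divides $F$ into cells by rounding function values on part of the sample, and draws a cell from a Gibbs distribution. Its error is bounded by the decrease in the logarithm of a weighted number of cells. These decreases telescope over the sample sizes, provided that doubling the sample creates few new cells. Most of our work goes into showing that rounding to a suitable *random* precision has this property.

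If the distribution of the inputs is known, such a telescoping argument can be based on Catoni's localized bounds [7] with a fixed prior. For an unknown distribution, the closest work we know is that of Wu and Szpankowski [23]. They reduce the cumulative log-loss regret for VC classes from $d\log^2n$ [5, 22] to $d\log n$. Their result concerns sequential prediction, while we need a proper output, a high probability guarantee, and real-valued classes controlled only by their entropy. We borrow several tools: shifting [1, 8, 10], the passage to a spread subfamily [2], information bounds on a double sample [7, 9, 21], and boosting of confidence [15]. The repeated reduction of the logarithmic size of a family in lemma 5 is in the spirit of [19].

Section 2 fixes notation and collects known facts. Section 3 constructs the random partitions, and section 4 proves the upper bound, theorem 3. The matching lower bounds are in section 5.

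## 2 Definitions, Notation and Background Results

Let $F$ be a class of functions from $\mathcal X$ to $[0,1]$. Let $(X,Y)$ have distribution $P$, with $Y\in[0,1]$, and let $\mu$ be the distribution of $X$. Norms of functions on $\mathcal X$ are taken in $L_2(\mu)$. Put $f^*=\mathbb E(Y|X)$, and let $f_a$ be a best approximation of $f^*$ in the closure of $F$. Set
$$\ell_f=(f(X)-Y)^2,\qquad \mathcal L_f=\ell_f-\ell_{f_a},\qquad \mathcal E(f)=\mathbb E\mathcal L_f .$$
The empirical mean over a sample $S$ is denoted by $P_S$. To avoid measurability questions we take $F$ to be countable. If $F$ merely has a countable subclass which is dense under pointwise convergence, the rule is applied to that subclass.

Our assumption is that for some $d,p\ge1$, every empirical measure $\nu$ and every $0<r\le1$,
$$\log N(r,F,L_2(\nu))\le d\log^p(e/r),\tag{1}$$
where $N$ is the covering number. The constant $\gamma$ of [18] has been absorbed in $d$. Positive constants $C,c$ depend only on $p$ and may change from line to line. For $K\ge2$ put
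$$\Lambda_p(K)=\begin{cases}K^{p-1},&p>1,\\ \log K,&p=1,\end{cases}\qquad\qquad D_K=d\big(\Lambda_p(K)+\log^p d\big).$$

**Definition 1.** *Let $\alpha$ be the least number in $[0,1]$ such that $\langle f^*-f_a,f-f_a\rangle\le\frac\alpha2\|f-f_a\|^2$ for all $f\in F$. Put $\eta=1-\alpha$.*

This is the condition of [18, lemmas 1 and 2]. It says that $f_a$ is still a best approximation when the target is moved out to $f_a+(f^*-f_a)/\alpha$. Equivalently, $\mathcal E(f)\ge\eta\|f-f_a\|^2$ on $F$. Since $|\mathcal L_f|\le\min\{1,2|f-f_a|\}$ and $e^x\le1+x+x^2$ on $[-1,1]$, for $\eta>0$ we have
$$\log\mathbb Ee^{s\mathcal L_f}\le(s+4s^2/\eta)\,\mathcal E(f),\qquad |s|\le1.\tag{2}$$

The bound to be improved is the following.

**Theorem 1 ([18, 4, 11]).** *If (1) holds and $\alpha<1$, then with probability at least $1-\delta$ an empirical minimizer $\hat f$ satisfies $\mathcal E(\hat f)\le C\big(d\log^p(en)+\log(2/\delta)\big)/(\eta n)$.*

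We write $\mathsf H$, $\mathsf I$ and $\mathrm{KL}$ for Shannon entropy, mutual information and relative entropy. We shall use the Donsker–Varadhan inequality
$$\mathbb E_{Q'}V\le\log\mathbb E_Qe^V+\mathrm{KL}(Q'\|Q)\tag{3}$$
and two standard lemmas.

**Lemma 1.** *Let $\Psi$ be a bounded function of independent variables $X_1,\dots,X_m$, and let $\Psi_t$ be a function of all of them but $X_t$. If $0\le\Psi-\Psi_t\le1$ and $\sum_t(\Psi-\Psi_t)\le D$, then $\log\mathbb Ee^{\pm(\Psi-\mathbb E\Psi)}\le D$.*

*Proof.* Let $\phi(x)=e^x-x-1$. By [6, theorem 6.6], for all real $s$,
$$s\mathbb E\Psi e^{s\Psi}-\mathbb Ee^{s\Psi}\log\mathbb Ee^{s\Psi}\le\sum_t\mathbb Ee^{s\Psi}\phi(-s(\Psi-\Psi_t)).$$
For $|s|\le1$ the right side is at most $Ds^2\mathbb Ee^{s\Psi}$. Hence $s^{-1}\log\mathbb Ee^{s\Psi}$ has derivative at most $D$, and the claim follows by integration. ∎

For $z\in\Omega=\prod_{t\le m}\{0,\dots,w_t\}$ let $\operatorname{supp}z=\{t:z_t>0\}$. A *down-set* is a subset of $\Omega$ which is closed under decreasing coordinates. Given $a:\Omega\to[0,\infty)$, let $\mathcal S_ta$ be obtained by sorting every line in direction $t$ into nonincreasing order.

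**Lemma 2.** *Let $b=\mathcal S_1\cdots\mathcal S_ma$.*

1. *The function $b$ is a rearrangement of $a$ and is nonincreasing in each coordinate. The map $a\mapsto b$ does not increase $\ell_1$ distances.*
2. *For $s\ge0$ and $R\subset\{1,\dots,m\}$, the number of $z$ with $b(z)>s$ and $\operatorname{supp}z\subset R$ is at most the size of the projection of $\{a>s\}$ on $R$.*
3. *Permuting the values of $z_t$, by a permutation which may depend on $z_1,\dots,z_{t-1}$, does not change $b$.*

*Proof.* Sorting does not increase $\ell_1$ distances and preserves pointwise inequalities between lines. This gives 1. On a level set, $\mathcal S_t$ leaves the projection on $R$ unchanged if $t\notin R$. If $t\in R$, each line of the projection is a union of lines, and sorting reduces its size to that of the largest of them. This gives 2. Finally, the permutation in 3 commutes with $\mathcal S_{t+1},\dots,\mathcal S_m$ and has no effect once $\mathcal S_t$ is applied. ∎

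## 3 Slowly Growing Random Partitions

In this section we partition $F$ using a sample, so that an additional point has little effect on the partition. The result is theorem 2.

**Definition 2.** *A mark is a pair $(w,\xi)$, with an integer resolution $w\ge1$ and $\xi\in[0,1)$. At a point $x$ with this mark, the label of $f$ is $\lfloor wf(x)+\xi\rfloor\in\{0,\dots,w\}$. A sequence $\Pi$ of marked points divides $F$ into cells of functions with the same labels, and $M(\Pi)$ is the number of cells. A weight is a function $\omega:F\to(0,1]$ with supremum $1$, and*
$$Z_\omega(\Pi)=\sum_{\text{cells }c}\ \sup_{f\in c}\omega(f).$$

Thus $1\le Z_\omega\le M$, and $Z_\omega$ does not decrease when the partition is refined. For $w=1$ the label is the indicator of $f(x)\ge1-\xi$.

**Definition 3.** *A scheme is a random sequence of marks $(w_t,\xi_t)$ of bounded resolution, which are i.i.d. given a random parameter $\lambda$. Given $\lambda$, $\xi_t$ is uniform and independent of $w_t$, and $w_t=1$ with probability at least $1/2$. Put $\Psi_\omega(x_1,\dots,x_m)=\mathbb E\log Z_\omega(\Pi)$, where $x_t$ receives the $t$-th mark. Let $\Delta_t\ge0$ be the decrease in $\Psi_\omega$ when $x_t$ is deleted. The scheme is $(D,K)$-slow if*
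$$\Delta_t\le1\quad\text{and}\quad\sum_t\Delta_t\le D$$
*for all weights $\omega$, all $m\le2^{K+2}$ and all $x_1,\dots,x_m$.*

Assume (1) and fix $K\ge2$. Put
$$A=\lceil C_0(dK)^{2p}\rceil,\qquad u_i=A^{2^i},\qquad h_i=C_1d\log^pu_i,$$
and let $I$ be the least integer $I\ge3$ with $u_I\ge2^{K+2}$. The constant $C_1\ge30$ is chosen large first. Since $\log u_I\le C(K+\log A)$, we can then choose $C_0$ so that $A\ge\max\{200,2h_I\}$. In particular $I\le A/2$. Summing a geometric series if $p>1$, and using $I\le C\log K$ if $p=1$, we get
$$\bar h:=h_0+\sum_{i=1}^I\frac{h_i}{\log u_{i-1}}\le CD_K.\tag{4}$$

Our scheme is as follows. For $1\le i\le I$, draw $y_i\in[1,2^i]$ independently with density proportional to $y$, and put $\lambda_i=A^{-y_i}$. Each index receives *level* $i$ with probability $\lambda_i$, and level $0$ otherwise. The resolution is $v_0=1$ at level $0$ and $v_i=u_i^8$ at level $i\ge1$.

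Until theorem 2, we fix $\omega$, the points $x_1,\dots,x_m$ with $m\le2^{K+2}$, and $\lambda$ with $1/u_i\le\lambda_i\le1/A$. Let $a(z)$ be the supremum of $\omega$ on the cell with label vector $z$, or $0$ if there is no such cell. Let $b$ be as in lemma 2, and write $b(\mathcal B)=\sum_{z\in\mathcal B}b(z)$. We abbreviate $Z=Z_\omega(\Pi)$ and $M=M(\Pi)$, and write $Z_{-t}$ when index $t$ is deleted. Integrating part 2 of lemma 2 over $s$ gives
$$b(\{z:\operatorname{supp}z\subset R\})\le Z_\omega(\Pi_R),\tag{5}$$
where $\Pi_R$ is the restriction of $\Pi$ to $R$.

**Lemma 3.** *Consider $r$ points with fixed resolutions $w_t$. Suppose the $\xi_t$ are independent, and each is uniform on a subinterval of $[0,1)$ of length at least $\epsilon w_t$. Then the expected number of cells is at most $\exp\big(1+d\log^p(2er^{3/2}/\epsilon)\big)$.*

*Proof.* Apply (1) at radius $\epsilon/(2r^{3/2})$ to cover the vectors $(f(x_t))_t$ by cubes of side $\epsilon/r$. On one cube, each label takes at most two values, and takes two with probability at most $1/r$. So the cube meets at most $(1+1/r)^r\le e$ cells in expectation. ∎

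Taking $\epsilon=1/v_I$, we see that for large $C_1$,
$$\mathbb EM\le e^{h_{I-2}/2}.\tag{6}$$

Lemma 3 does not apply to points selected after seeing the $\xi_t$, since labels can change through arbitrarily small oscillations. The next lemma removes this difficulty.

**Lemma 4.** *With probability at least $1-A^{-6}$ the marks are good, in the following sense: $M\le e^{h_{I-2}}$, and there is a down-set $\mathcal D\subset\{b>0\}$ such that*

(a) *$b(\Omega\setminus\mathcal D)\le Z/A$;*

(b) *for $0\le i\le I$ and any set $R$ of at most $u_i^2$ indices of level at most $i$, at most $e^{h_i}$ members of $\mathcal D$ are supported in $R$.*

*Proof.* For $i\le I-3$ put $\epsilon_i=1/v_{i+3}$. If $t$ has level $i\le I-3$, divide $[0,1)$ into intervals of length $v_i\epsilon_i$, and draw $\xi'_t$ uniformly from the one containing $\xi_t$. For other $t$ let $\xi_t'=\xi_t$. Let $\Pi'$ and $b'$ correspond to $\xi'$. We first show that $b'$ is close to $b$.

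Fix $t$. For a cell $c$ of the sample without $t$, its *prefix* is its vector of labels at $1,\dots,t-1$. For $0<s<\sup_c\omega$ put
$$V_{c,s}=\{f(x_t):f\in c,\ \omega(f)>s\}.$$
The pairs $(c,s)$ have total measure $Z_{-t}$. Draw one uniformly, and draw a second one $(c',s')$ uniformly among those with the same prefix. Let $\rho_t$ be the diameter of $V_{c,s}\cup V_{c',s'}$. Note that $\rho_t$ is independent of the mark at $t$.

*Step 1: the $\rho_t$ are small.* Given the marks, let $z$ have distribution $a/Z$ and put $H_t=\mathsf H(z_t|z_1,\dots,z_{t-1})$. Then $\sum_tH_t\le\log M$.

Suppose $t$ has level $j\ge1$. For each prefix select a most likely value of $z_t$. Let $q$ be the total $a$-mass of the vectors in which $z_t$ has another value. Then $q/Z\le H_t$ and $Z\le Z_{-t}+q$. Call $(c,s)$ bad if some element of $V_{c,s}$ has a label other than the selected one. The bad pairs have measure at most $q$, so their proportion is at most
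$$\min\{1,q/Z_{-t}\}\le\frac{2q}{Z_{-t}+q}\le2H_t.$$
If neither of the two pairs is bad, then $\rho_t\le1/v_j$. Hence $\lambda_j\Pr\{\rho_t>1/v_j\}\le4\mathbb EH_t$, and by (6),
$$\sum_t\Pr\{\rho_t>1/v_j\}\le4u_jh_I\le u_j^2.$$
Therefore, for $1\le j\le I$,
$$\sum_t\mathbb E\min\{\rho_t,1/v_j\}\le\sum_{l=j}^{I-1}\frac{u_{l+1}^2}{v_l}+\frac m{v_I}\le2u_j^{-4}.\tag{7}$$

*Step 2: changing one mark.* Let $t$ have level $i\le I-3$ and put $w=v_i$. Let $b^{(t)}$ be obtained by replacing only $\xi_t$ with $\xi_t'$. For each prefix, draw a pair $(c',s')$ as above and take a number $r\in V_{c',s'}$. Within that prefix, subtract $\lfloor wr+\xi\rfloor$ modulo $w+1$ from the label at $t$, where $\xi$ is $\xi_t$ or $\xi_t'$ as appropriate. By lemma 2 this changes neither $b$ nor $b^{(t)}$. If $L_{c,s}(\xi)$ is the set of new labels of $V_{c,s}$, the same lemma gives
$$\|b-b^{(t)}\|_1\le\sum_c\int|L_{c,s}(\xi_t)\triangle L_{c,s}(\xi_t')|\,ds.$$

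We bound in two ways the probability that the two sets differ. If $V_{c,s}$ lies within distance $\rho$ of $r$, then $L_{c,s}(\xi)=\{0\}$ outside a set of $\xi$ of measure $2w\rho$. So the probability is at most $4w\rho$.

Also, the values $\xi$ for which a given old label occurs in $V_{c,s}$ form the union of an initial and a final segment of $[0,1)$. Thus $L_{c,s}$ has at most $2(w+1)+1\le5w$ break points, and the probability is at most $5w^2\epsilon_i$.

The symmetric difference has at most $2w$ elements. Averaging over the choice of the numbers $r$, we obtain
$$\mathbb E\big[\|b-b^{(t)}\|_1/Z_{-t}\,\big|\,t\text{ has level }i\big]\le10v_i^3\,\mathbb E\min\{\rho_t,\epsilon_i\}.\tag{8}$$

*Step 3: changing all marks.* Replace the $\xi_t$ one at a time, obtaining $b=b_0,b_1,\dots,b_m=b'$. Put $\delta_t=\|b_t-b_{t-1}\|_1/\|b_{t-1}\|_1$. The pair $(b_{t-1},b_t)$ is distributed as $(b,b^{(t)})$, and $Z\ge Z_{-t}$. So (7) and (8) give
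$$\mathbb E\sum_t\delta_t\le\sum_{i\le I-3}20u_i^{24}u_{i+3}^{-4}\le40A^{-8}.$$
Moreover, $\|(b-b')_+\|_1\le2Z\sum_t\delta_t$. This is trivial if $\sum_t\delta_t\ge1/2$, and otherwise it follows from $\|b_t\|_1\le e^{1/2}Z$.

Now define
$$\mathcal D=\big\{z:\ b(z)>0,\ \Pr\{b'(z)>0\mid\Pi\}\ge1/2\big\}.$$
This is a down-set, and $b(\Omega\setminus\mathcal D)\le2\mathbb E[\|(b-b')_+\|_1\mid\Pi]$. By Markov's inequality, (a) fails with probability at most $160A^{-7}$. By (6), $M>e^{h_{I-2}}$ has probability at most $A^{-7}$.

For $i\ge I-2$, (b) follows from $|\mathcal D|\le M$. For $i\le I-3$, lemma 2 bounds the number in (b) by $2\mathbb E[M(\Pi'_R)\mid\Pi]$. By lemma 3 with $\epsilon=\epsilon_i=u_i^{-64}$, this is at most $e^{h_i}$ for large $C_1$. ∎

Since $\{b>0\}$ is a down-set with $M$ elements, its members have supports of size at most $\log_2M$. For good marks this is at most $A$. Also, (6) gives $\mathbb E\log^2M\le CA^2$, so by the Cauchy–Schwarz inequality,
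$$\mathbb E\big[\mathbf 1_{\{\text{marks not good}\}}\log M\big]\le C.\tag{9}$$

**Lemma 5.** *Suppose the marks are good. Each $z\in\mathcal D$ has a core, a subset of $\operatorname{supp}z$ of size at most $\bar h$, with the following property. For $1\le i\le I$, the map $\varphi_i$ which sets to zero the level $i$ coordinates outside the core is at most $e^{h_i}$-to-one on $\mathcal D$.*

*Proof.* We maintain a family $\mathcal A$ containing $z$, starting from $\mathcal D$. There are stages $l=I,\dots,1$, and $|\mathcal A|\le e^{h_l}$ at the start of stage $l$.

In stage $l$, first retain only the members which agree with $z$ at level $l$. For $t$ of level less than $l$ and $j>0$, call $(t,j)$ *rare* if at most $|\mathcal A|/u_{l-1}$ members of the current family have $t$-th coordinate $j$. While some $(t,z_t)$ is rare, add the least such $t$ to the core and retain only the members which agree with $z$ at $t$. This happens at most $h_l/\log u_{l-1}$ times.

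Then let $R$ be the set of $t$ of level less than $l$ for which some $(t,j)$, $j>0$, is not rare. Supports have size at most $A$, so $|R|\le Au_{l-1}\le u_{l-1}^2$. Retain the members whose support below level $l$ lies in $R$; $z$ is one of them. They all agree at levels $l$ and above. Setting those coordinates to zero and applying lemma 4(b) gives $|\mathcal A|\le e^{h_{l-1}}$. By (4), the final core has size at most $\bar h$.

Suppose $\varphi_i(z)=\varphi_i(z')$. Then $z$ and $z'$ agree outside level $i$. They also agree on both cores, because core coordinates are nonzero. So whenever the two runs have the same family in a stage $l>i$, a rare pair selected by either run is available to the other, and they select the same one. By induction they have the same family at the start of stage $i$, and this family has at most $e^{h_i}$ members. ∎

For good marks, let $\tau_i$ be the mean number of core indices of level $i$, when $z\in\mathcal D$ is drawn with probability proportional to $b(z)$. Otherwise put $\tau_i=0$. Then $\sum_i\tau_i\le\bar h$. Let $\psi(\lambda)=\mathbb E\log Z$.

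**Lemma 6.** *Replacing $\lambda_i$ by $\lambda_i^2$ decreases $\psi$ by at most $C\big(h_i+\log(1/\lambda_i)\,\mathbb E\tau_i\big)$.*

*Proof.* Put $\theta=\lambda_i$. The new marks can be generated by keeping each index of level $i$ with probability $\theta$ and moving the others to level $0$. Deleting the others instead gives a quantity $Z'\ge1$ which is no larger than the new value of $Z$. It suffices to bound $\mathbb E\log(Z/Z')$.

Fix good marks and put $\tau=2\tau_i$. Let $s(z)$ be the part of $\operatorname{supp}z$ at level $i$. The members of $\mathcal D$ with at most $\tau$ core indices of level $i$ have $b$-mass at least $Z/4$. Let $\mathcal B\subset\mathcal D$ be their image under $\varphi_i$. By lemma 5 and the monotonicity of $b$,
$$b(\mathcal B)\ge e^{-h_i}Z/4,\qquad |s(z)|\le\min\{\tau,A\}\ \text{ on }\mathcal B.$$

Put $\mathcal B_Q=\{z\in\mathcal B:s(z)\supset Q\}$, and choose $Q$ to maximize $\theta^{-3|Q|}b(\mathcal B_Q)$. Then $|Q|\le\min\{\tau,A\}$ and $b(\mathcal B_Q)\ge\theta^{3\tau}b(\mathcal B)$. Draw $z,z'$ independently from $\mathcal B_Q$ with probabilities proportional to $b$. By maximality, $\Pr\{s(z')\supset R\}\le\theta^{3|R|}$ whenever $R\cap Q=\emptyset$. The variable
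$$W=\mathbb E_z\big[\theta^{-|s(z)\setminus Q|}\mathbf 1_{\{s(z)\setminus Q\text{ is kept}\}}\big]$$
has mean $1$, and
$$\mathbb EW^2=\mathbb E_{z,z'}\theta^{-|(s(z)\cap s(z'))\setminus Q|}\le\mathbb E_z\sum_{R\subset s(z)\setminus Q}\theta^{2|R|}\le(1+A^{-2})^A\le1+\frac2A.$$
So $W\ge1/2$ with probability at least $1-8/A$.

On that event, the $z\in\mathcal B_Q$ for which $s(z)\setminus Q$ is kept have mass at least $\theta^\tau b(\mathcal B_Q)/2$. Set their coordinates in $Q$ to zero. This does not decrease $b$, and it is at most $e^{h_i}$-to-one by lemma 4(b). The resulting vectors vanish at the deleted indices, so (5) gives
$$Z'\ge e^{-2h_i}\theta^{4\tau}Z/8.$$
In all other cases we use $\log(Z/Z')\le\log M$. By (9), these cases contribute at most $8h_I/A+C$. ∎

**Theorem 2.** *If $F$ satisfies (1), the scheme above is $(CD_K,K)$-slow. If $F$ has pseudo-dimension at most $d$, the scheme with all resolutions equal to $1$ is $(2d,K)$-slow for every $K$.*

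*Proof.* Suppose $t$ has resolution $1$, and let $p_t=b(\{z_t=1\})/Z$. Then $p_t\le1/2$, and $Z_{-t}\ge(1-p_t)Z$ by (5). Thus $\log(Z/Z_{-t})\le2p_t$.

In the second claim, lemma 2 shows that the support of any $z$ with $b(z)>0$ is pseudo-shattered. So $\sum_tp_t\le d$, and the claim follows.

For the first claim, note that $Z\le(w_t+1)Z_{-t}$. Hence $\Delta_t\le\log2+16(\log u_I)/A\le1$.

Fix $\lambda$. Let $\psi_t^i$ be the expectation of $\log Z$ given that $t$ has level $i$, and let $\psi_t^-=\mathbb E\log Z_{-t}$. As a polynomial in $\lambda_1,\dots,\lambda_I$, $\psi$ has derivatives $\partial_i\psi=\sum_t(\psi_t^i-\psi_t^0)$. These are nonnegative, because a threshold picked at random from a uniformly shifted grid is a uniform threshold. We have
$$\sum_t(\psi-\psi_t^-)=\sum_t(\psi_t^0-\psi_t^-)+\sum_{i=1}^I\lambda_i\partial_i\psi.\tag{10}$$

The first sum on the right is at most $4\mathbb E\sum p_t$, where $t$ ranges over level $0$. For good marks, lemma 4(b) shows that a member of $\mathcal D$ has at most $2h_0$ nonzero coordinates of level $0$. By lemma 4(a), $\sum p_t\le2h_0+1$. Together with (9), this bounds the first sum by $Ch_0$.

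It remains to average the second sum over $\lambda$. Fix all $y_j$ with $j\ne i$. Write $G(y)$ and $T(y)$ for $\psi$ and $\mathbb E\tau_i$ as functions of $y=y_i$. Then $G$ is nonincreasing and $\lambda_i\partial_i\psi=|G'(y)|/\log A$. Lemma 6 says that
$$G(y)-G(2y)\le C\big(h_i+yT(y)\log A\big),\qquad1\le y\le2^i.$$
Writing $y=2\int_{y/2}^ydv$ for $y\ge2$, we get
$$\int_1^{2^i}y|G'(y)|\,dy\le2\big(G(1)-G(2)\big)+2\int_1^{2^i}\big(G(v)-G(2v)\big)\,dv.$$
The density of $y_i$ is $2y/(4^i-1)$, and $T(1)\le\bar h$. So, with expectations now including $\lambda$,
$$\mathbb E\lambda_i\partial_i\psi\le C\Big(\frac{h_i}{\log u_i}+\mathbb E\tau_i+4^{-i}\bar h\Big).$$
The sum over $i$ is at most $C\bar h$. The claim follows from (10) and (4). ∎

## 4 Nonuniform Agnostic Learning with a Smaller Exponent

We now use a $(D,K)$-slow scheme, with $D\ge1$, to learn. The main result is theorem 3.

Let $U$ and $S$ be independent samples of size $m$. Only the inputs of $U$ are used. The *Gibbs step with parameter $\beta$* marks $U$, obtaining $\Pi$. In each cell $c$ it picks $g_c$ with $\beta P_S\ell_{g_c}\le\inf_{f\in c}\beta P_S\ell_f+1$. It then returns $g=g_c$ with probability $\hat\rho(c)$ proportional to $\exp(-\beta P_S\ell_{g_c})$.

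For the analysis, write $Z_\beta$ and $\Psi_\beta$ for the weight $\omega=e^{-\beta\mathcal E}$, and put $\Phi(\beta,m)=\mathbb E\Psi_\beta(X_1,\dots,X_m)$. This is nonincreasing in $\beta$, and slowness gives
$$\Phi(\beta,0)=0,\qquad 0\le\Phi(\beta,m)-\Phi(\beta,m-1)\le D/m\quad(m\le2^{K+2}).\tag{11}$$

**Lemma 7.** *Let $m\le2^K$ and $0<\beta\le\eta m/256$. With probability at least $1-\delta$ over $U$ and $S$,*
$$\frac\beta4\,\mathbb E[\mathcal E(g)\mid U,S]\le\Phi(\beta/2,3m)-\Phi(2\beta,m)+4D+4\log\frac1\delta .$$

*Proof.* Let $B$ be any event determined by $(U,S)$ with $\Pr(B)\ge\delta$. It suffices to bound $\frac\beta4\mathbb E_B\mathcal E(g)$ by the right side, where $\mathbb E_B$ is expectation given $B$. Put $L=\log(1/\delta)$. Conditioning on $B$ has relative entropy at most $L$.

*Step 1: the empirical loss.* In each cell choose $f_c$, depending only on $\Pi$, with $2\beta\mathcal E(f_c)\le\inf_c2\beta\mathcal E+1$. Let $\pi(c)$ be proportional to $e^{-2\beta\mathcal E(f_c)}$, and put
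$$V=\sum_c\pi(c)\big(\beta P_S\mathcal L_{f_c}-2\beta\mathcal E(f_c)\big).$$
By Jensen's inequality,
$$\beta\sum_c\hat\rho(c)P_S\mathcal L_{g_c}-\mathsf H(\hat\rho)=-\log\sum_ce^{-\beta P_S\mathcal L_{g_c}}\le2-\log Z_{2\beta}(\Pi)+V.$$
By (2) and convexity, $\mathbb Ee^V\le1$. Now apply (3) to $V$, and apply (3) and lemma 1 to $-\Psi_{2\beta}(U)$. This gives
$$\mathbb E_B\big[\beta P_S\mathcal L_g-\mathsf H(\hat\rho)\big]\le-\Phi(2\beta,m)+2+D+2L.\tag{12}$$

*Step 2: the information in the labels.* Take an independent copy $S'$ of $S$ and independent uniform signs $J_1,\dots,J_m$. Define $T=(T_t^+,T_t^-)_{t\le m}$ by $T_t^{J_t}=S'_t$ and $T_t^{-J_t}=S_t$. Continue the sequence of marks on the $2m$ inputs of $T$, and let $\Pi^+$ consist of all $3m$ marked points.

Let $\mathcal F$ be generated by $U$, $T$, $\lambda$ and the marks. Before conditioning on $B$, $J$ is independent of $\mathcal F$. Let $W$ and $W'$ be the label vectors of $g$ on $U$ and on $T$. From now on, conditional distributions and entropies are taken given $B$.

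Compare the distribution of the cell of $g$ in $\Pi^+$ with the normalized cell weights. Nonnegativity of relative entropy gives
$$\mathsf H(W,W'|\mathcal F)\le\mathbb E_B\big[\log Z_{\beta/2}(\Pi^+)+\tfrac\beta2\mathcal E(g)\big].$$
Also $\mathsf H(W|\mathcal F,J)=\mathbb E_B\mathsf H(\hat\rho)$. So, with
$$\Gamma=\mathbb E_B\big[\log Z_{\beta/2}(\Pi^+)+\tfrac\beta2\mathcal E(g)-\mathsf H(\hat\rho)\big],$$
we have
$$\mathsf I(W,W';J|\mathcal F)\le\Gamma,\qquad \mathsf H(W'|W,\mathcal F)\le\Gamma.\tag{13}$$

*Step 3: recovering $g$ from its labels.* List the inputs of $T$ as $x_1,\dots,x_{2m}$. Let $\mathcal G_j$ be generated by $\Pi,T,\lambda,W$ and by the marks and the labels of $g$ at $x_1,\dots,x_{j-1}$. Let $\tilde g_j$ be a conditional median of $g(x_j)$ given $\mathcal G_j$, and let $q_j(u)$ be the conditional probability that $g(x_j)\ge u$.

Given $\lambda$, the remaining marks are independent of $\mathcal G_j$ and $g$. With probability at least $1/2$, the mark at $x_j$ is a single uniform threshold. Hence
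$$\mathsf H(W'_j|W,W'_1,\dots,W'_{j-1},\mathcal F)\ge\tfrac12\mathbb E_B\int_0^1\min\{q_j,1-q_j\}\,du=\tfrac12\mathbb E_B|g(x_j)-\tilde g_j|.$$
By the chain rule and (13),
$$\mathbb E_B\sum_j|g(x_j)-\tilde g_j|\le2\Gamma.\tag{14}$$

*Step 4: generalization.* Put $s=2\beta/m\le\eta/128$. For an example $(x,y)$, the function
$$v\mapsto(v-y)^2-(f_a(x)-y)^2-16s(v-f_a(x))^2$$
is $4$-Lipschitz on $[0,1]$ and vanishes at $f_a(x)$. Evaluate it at the corresponding $\tilde g_j$, and let $e_t$ be its value for $T_t^+$ minus its value for $T_t^-$. Then
$$\sum_te_t^2\le32\sum_j(\tilde g_j-f_a(x_j))^2.$$

The $e_t$ are determined by $(\mathcal F,W,W')$. Given these, the distribution of $J$ has expected relative entropy at most $\Gamma+L$ from the uniform distribution, by (13). So (3) yields
$$\mathbb E_B\sum_tJ_te_t\le\frac s2\mathbb E_B\sum_te_t^2+\frac{\Gamma+L}s.$$
Substitute the definition of $e_t$ and the bound on $\sum_t e_t^2$. The terms $(\tilde g-f_a)^2$ on $S$ cancel, leaving
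$$m\,\mathbb E_B\big[P_{S'}\mathcal L_{\tilde g}-P_S\mathcal L_{\tilde g}-32sP_{S'}(\tilde g-f_a)^2\big]\le\frac{\Gamma+L}s.$$

By (14), replacing $\tilde g$ with $g$ costs at most $2(2+64s)\Gamma\le\Gamma/s$. The sample $S'$ is independent of $g$ and $B$, and $32s\|g-f_a\|^2\le\mathcal E(g)/4$. Multiplying by $\beta/m$, we obtain
$$\beta\,\mathbb E_B\big[\tfrac34\mathcal E(g)-P_S\mathcal L_g\big]\le\Gamma+L.$$
Finally, (3) and lemma 1 give $\mathbb E_B\log Z_{\beta/2}(\Pi^+)\le\Phi(\beta/2,3m)+D+L$. Inserting the definition of $\Gamma$ and using (12) proves the lemma. ∎

We can now define the *learning rule*. Suppose $3\cdot2^k\le n<3\cdot2^{k+1}$, with $k\ge1$. Take disjoint samples $U,S,S''$ of size $m=2^k$. Use the scheme of theorem 2, with $K=K(k)$ the least power of two which is at least $\max\{k,2\}$.

For each $l=0,\dots,k$, perform the Gibbs step with $\beta=2^{-l}m$ a total of $r=\lceil\log_2(3/\delta)\rceil$ times. Use the same $U$ and $S$ each time, with fresh internal randomness. Among all the candidates $g$, return one which minimizes $P_{S''}\ell_g+2^l/m$. The output $\hat f$ belongs to $F$.

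**Theorem 3.** *Let $F$ satisfy (1). For every distribution $P$ with $\alpha<1$ there are numbers $\kappa_k\ge0$ with*
$$\frac1K\sum_{k=1}^K\kappa_k\le C\,d\big(\Lambda_p(K)+\log^pd\big)\qquad\text{for all }K\ge2\tag{15}$$
*such that the following holds. For all $0<\delta<1$, $k\ge1$ and $3\cdot2^k\le n<3\cdot2^{k+1}$, with probability at least $1-\delta$,*
$$\mathcal E(\hat f)\le C\,\frac{\kappa_k+\log(2/\delta)}{(1-\alpha)n}.$$
*If $F$ has pseudo-dimension at most $d$ and the second scheme of theorem 2 is used, the right side of (15) can be replaced by $C\big(d+\log\log\frac4{1-\alpha}\big)$.*

*Proof.* Let $l_0$ be the least integer with $2^{l_0}\ge256/\eta$. For the $(D,K)$-slow scheme and $1\le k\le K$, put
$$\gamma_{k,K}=\Phi(2^{k-l_0-1},3\cdot2^k)-\Phi(2^{k-l_0+1},2^k)+D\ \ge0.$$
Let $\chi(j)=\Phi(2^{j-l_0},2^j)$. By (11),
$$\gamma_{k,K}\le\chi(k-1)-\chi(k+1)+CD.$$
Since $\chi\ge0$ and $\chi(0)+\chi(1)\le3D$, it follows that $\sum_{k\le K}\gamma_{k,K}\le CKD$. Define
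$$\kappa_k=\gamma_{k,K(k)}+\log(1+\min\{k,l_0\}).$$
Summing over the powers of two $K(k)$ proves both forms of (15).

If $k<l_0$, then $\eta n\le C$ and the error bound is trivial. Otherwise apply lemma 7 with $\delta/3$ and $\beta=2^{-l_0}m$, and then Markov's inequality to each of the $r$ repetitions. With probability at least $1-2\delta/3$, some candidate $g$ with $l=l_0$ satisfies
$$\mathcal E(g)\le C\big(\kappa_k+\log(2/\delta)\big)/(\eta m).$$

Put $x_l=\log(12r(l+1)^2/\delta)$. By (2) with $s=\pm\eta/8$ and a union bound, with probability at least $1-\delta/3$ every candidate $f$ with index $l$ satisfies
$$|P_{S''}\mathcal L_f-\mathcal E(f)|\le\tfrac12\mathcal E(f)+\frac{8x_l}{\eta m}.$$
If $l$ is the index of $\hat f$, it follows that
$$\tfrac12\mathcal E(\hat f)\le\tfrac32\mathcal E(g)+\frac{2^{l_0}-2^l}m+\frac{8(x_{l_0}+x_l)}{\eta m}.$$
Now $8(x_l-x_{l_0})/\eta\le16(l-l_0)_+/\eta\le2^l$. Also $2^{l_0}\le512/\eta$ and $x_{l_0}\le C(\kappa_k+\log(2/\delta))$. The error bound follows. ∎

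Let $n(\varepsilon,\delta)$ be the sample complexity of the rule under $P$. This is the least $n_0$ such that $\Pr\{\mathcal E(\hat f)>\varepsilon\}\le\delta$ for all $n\ge n_0$.

**Corollary 1.** *Let $F$ satisfy (1), let $\alpha<1$ and $0<\theta,\delta<1$, and let $J\ge J_0(d,p,\alpha,\theta,\delta)$. At least $(1-\theta)J$ of the accuracies $\varepsilon=2^{-j}$, $J<j\le2J$, satisfy*
$$n(\varepsilon,\delta)\le\frac C{(1-\alpha)\varepsilon}\Big(\frac d\theta\,\Lambda_p\big(\log\tfrac1\varepsilon\big)+\log\frac2\delta\Big).$$

*Proof.* Put $\kappa_k^*=\sum_{l\ge0}2^{-l}\kappa_{k+l}$. By (15), $\sum_{k\le3J}\kappa_k^*\le CJd\Lambda_p(J)$ for large $J$. So all but $\theta J$ of the integers $k\le3J$ satisfy
$$\kappa_k^*+\log(2/\delta)\le G:=Cd\Lambda_p(J)/\theta+\log(2/\delta).$$
For such $k$, the bound of theorem 3 is at most $CG/(\eta2^k)$ for every $n\ge3\cdot2^k$. Take $k=j+\lceil\log_2(CG/\eta)\rceil$, which is at most $3J$ for large $J$. ∎

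One may add an empirical minimizer on $S$ to the candidates, with $l=0$. The selection argument above then shows that the bound of theorem 1 also holds at every sample size, so nothing is lost at the exceptional ones.

## 5 The Lower Bounds

We now show that $\Lambda_p$ is the correct factor, that exceptional sample sizes must be allowed, and that a new rule was needed. In each statement the distribution is fixed as $n$ grows.

**Theorem 4.** *For all $d,p\ge1$ there are classes $F_1,F_2,F_3$, satisfying (1) with $Cd$ in place of $d$, with the following properties.*

1. *For every $0<\eta_0\le1$ and every proper rule for $F_1$, there is a distribution with $1-\alpha\ge\eta_0$ such that, at sample size $n=2^k$,*
$$\Pr\Big\{\mathcal E(\hat f)\ge\frac{c\,d\,\Lambda_p(k)}{\eta_0n}\Big\}\ge\frac1{14}$$
*for a set of $k$ of upper density at least $1/14$.*
2. *The same holds for $F_2$ with $k^p$ in place of $\Lambda_p(k)$, for infinitely many $k$.*
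3. *For $F_3$ there is a distribution with $\alpha=0$ such that for every large $n$, with probability at least $1/2$, all empirical minimizers satisfy $\mathcal E(\hat f)\ge c\,d\log^pn/n$.*

*Proof.* The first two classes come from one construction, to which we apply Assouad's method. For $i\ge1$ and $k\ge2^i$, let $q_{i,k}=\lceil d2^{i(p-1)}\rceil$ in the case of $F_1$. In the case of $F_2$, let $q_{i,k}=\lceil d2^{ip}\rceil$ if $k=2^i$, and $q_{i,k}=0$ otherwise. Put $a_i=2^{-2^i}$.

Let $\sigma$ assign a sign to each triple $(i,k,s)$ with $1\le s\le q_{i,k}$. Let $\sigma[k]$ be its restriction to the triples $(i',k',s')$ with $k'+2^{i'+2}\le k$. The domain consists of a point $x_0$ and the points $(i,k,s,\tau)$, where $\tau$ is a possible value of $\sigma[k]$. The class consists of the functions with $f_\sigma(x_0)=1/2$ and
$$f_\sigma(i,k,s,\tau)=\begin{cases}\frac12+a_i\sigma_{i,k,s},&\tau=\sigma[k],\\0,&\text{otherwise.}\end{cases}$$

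*Entropy.* The pairs $(k,\sigma[k])$, $k\ge0$, form a tree in which each $\sigma$ is a path. An empirical measure gives each node the mass of the points which carry it. Call a node heavy if its subtree has mass at least $r^2$. The heavy nodes form a tree with at most $r^{-2}$ leaves. Select the root, and each heavy node at which the mass accumulated from the root reaches a new multiple of $r^2$. At most $1+r^{-4}$ nodes are selected.

Let $(k_0,\sigma[k_0])$ be the last selected node on the path $\sigma$. The rest of the path has mass at most $2r^2$. Replace $f_\sigma$ by $0$ at the points with $k>k_0$, and replace each $a_i\le r$ by $0$. This moves $f_\sigma$ by at most $\sqrt3r$. The new function is determined by the selected node and by the signs with $a_i>r$ and $k_0-2^{i+2}<k\le k_0$. There are at most $Cd\log^p(e/r)$ such signs, which proves the entropy bound.

*Distributions.* Let $P_\sigma$ give mass $2^{-i-k}/q_{i,k}$ to $(i,k,s,\sigma[k])$, and the remaining mass to $x_0$. Let $Y\in\{0,1\}$ have conditional mean $\frac12+\eta_0(f_\sigma-\frac12)$. On the support, $|f-\frac12|\ge|f_\sigma-\frac12|$ for every $f$ in the class. So
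$$\mathbb E(\ell_f-\ell_{f_\sigma})=(1-\eta_0)\big(\|f-\tfrac12\|^2-\|f_\sigma-\tfrac12\|^2\big)+\eta_0\|f-f_\sigma\|^2\ge\eta_0\|f-f_\sigma\|^2.$$
Thus $f_a=f_\sigma$ and $1-\alpha\ge\eta_0$. Put $e_{i,k}=a_i^22^{-i-k}/q_{i,k}$. If the rule returns $f_{\hat\sigma}$, each wrong sign $\hat\sigma_{i,k,s}$ contributes at least $\eta_0e_{i,k}$ to the error.

*Testing one sign.* Flipping $\sigma_{i,k,s}$ changes the conditional mean at one point. It also changes the points whose second index is at least $k+2^{i+2}$, and these have mass at most $2^{1-k}a_i^4$. So the Hellinger affinity of the two distributions is at least
$$1-4\eta_0^2e_{i,k}-2^{1-k}a_i^4\ge1-5\eta_0^2e_{i,k},$$
provided that $i\ge i_0(d,p,\eta_0)$.

Call such a sign *critical* for $n$ if $1/80<n\eta_0^2e_{i,k}\le1/40$. The two laws of the sample are then within total variation distance $1/2$. For uniformly random $\sigma$, a critical sign is therefore wrong with probability at least $1/4$.

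Let $Q_n$ be the number of critical signs. With probability at least $1/7$, at least an eighth of them are wrong. Hence
$$\pi_n(\sigma):=\Pr_{P_\sigma}\Big\{\mathcal E(\hat f)\ge\frac{Q_n}{640\,\eta_0n}\Big\}\quad\text{satisfies}\quad\mathbb E_\sigma\pi_n(\sigma)\ge\frac17.$$

For $F_1$ and large $n$, every $i\ge i_0$ with $2^i\le\frac14\log_2n$ has a $k$ whose signs are critical. Indeed, $e_{i,k}$ halves when $k$ increases by one, and $n\eta_0^2e_{i,2^i}>1$. So $Q_n\ge cd\Lambda_p(\log_2n)$. The reverse Fatou lemma gives a $\sigma$ with
$$\limsup_{K\to\infty}\frac1K\sum_{k\le K}\pi_{2^k}(\sigma)\ge\frac17,$$
which proves part 1.

For $F_2$ and each large $i$, the signs $(i,2^i,s)$ are critical for some power of two $n$ with $\log n\le C2^i$. There $Q_n\ge cd\log^pn$. The reverse Fatou lemma along these $n$ proves part 2.

*Empirical minimization.* Let $X$ be uniform on $[0,1)$, and let $Y$ be an independent fair coin with values in $\{0,1\}$. Let $F_3$ consist of the constant $\frac12$ and the functions $\frac12+2^{-j}\sigma$, $j\ge1$, where $\sigma$ has a constant sign on each of $q_j=\lceil dj^p\rceil$ equal intervals. Counting the functions with $2^{-j}>r$ gives the entropy bound. Here $f^*=f_a=\frac12$, so $\alpha=0$.

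Let $G_j$ be the sum, over the $q_j$ intervals $E$, of $n^{-1}|\sum_{X_t\in E}(Y_t-\frac12)|$. The least empirical excess loss at scale $j$ is $4^{-j}-2^{1-j}G_j$. We have $\mathbb EG_j\le\sqrt{q_j/n}$, and Khintchine's inequality gives $\mathbb EG_j\ge c\sqrt{q_j/n}$ when $q_j\le n$. Bounded differences give $\operatorname{Var}G_j\le1/n$.

Choose $j_1$ so that $4^{-j_1}$ is a sufficiently small constant multiple of $d\log^pn/n$, to within a factor of $4$. With probability tending to one, $G_{j_1}\ge2^{-j_1}$, and then the least empirical excess loss is at most $-4^{-j_1}$. On the other hand, for a large constant $j_2$,
$$\mathbb E\sum_{j\ge j_1+j_2}2^{1-j}G_j\le4^{-j_1}/4.$$
By Markov's inequality, for large $n$ and with probability at least $1/2$, every minimizer has scale $j<j_1+j_2$. Its error is then at least $4^{-j_1-j_2}$. ∎

## 6 Conclusion

Under the assumptions of [18], a proper rule can lower the factor $\log^p(1/\varepsilon)$ in the sample complexity to $\log^{p-1}(1/\varepsilon)$, or to $\log\log(1/\varepsilon)$ when $p=1$. This holds for every target with $\alpha<1$ at most accuracies. The dependence of the entropy term on $d$, $\alpha$ and $\varepsilon$ is optimal as $\varepsilon\to0$, and no proper rule can achieve it at all accuracies. We do not know whether the lower order term $d\log^pd$ in (15) is needed, and we make no claim that the rule is computationally efficient.
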